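# Gaussian Sources with the Same Joint Rate Distortion Function under Individual Fidelity Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a nonsingular multivariate Gaussian source can be recovered from its joint rate distortion function (RDF) with individual square-error criteria. First, we show that the joint RDF carries exactly the same information as the joint law of the squared norms of the components. Second, we count the sources that share a joint RDF, up to orthogonal changes of coordinates in each component. For a generic pair $X_1:\Omega\to\mathbb R^{p_1}$, $X_2:\Omega\to\mathbb R^{p_2}$ there are exactly $2^{(p_1-1)(p_2-1)}$, whereas a generic source with three or more components is unique. Third, we show that the only functions of the canonical correlations of a pair that the joint RDF determines are functions of the mutual information. In sufficiently large dimensions, any finitely many lists of canonical correlations with the same mutual information are approximated arbitrarily well by sources with one common joint RDF. As a consequence, Wyner's common informations of two pairs with the same joint RDF differ by at most a factor $\sqrt n$ and by at most $n-1$ bits, where $n=\min(p_1,p_2)$. Both constants are optimal when the larger dimension is unrestricted.

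## I. Literature Review, Problem Formulation, and Main Contributions

### A. Literature Review

Gray [1] bounded the joint RDF of two sources in terms of their marginal and conditional RDFs and their mutual information. Xiao and Luo [2] evaluated it for two scalar Gaussian sources. For two Gaussian vectors, Stylianou, Charalambous and Charalambous [3] reduced it to a semidefinite program, solved the program on a region of small distortions, and rewrote it in canonical variables. They later treated all distortions for sources given in canonical variable form [4]. Chen et al. [5] studied many scalar components. They noted that two covariances with the same spectrum can have different joint RDFs [5, Remark 2].

These works compute the RDF from the source. To our knowledge, the inverse problem has not been considered for vector components. It bears on the Gray and Wyner network [6]. There, the lossy versions [7], [8] of Wyner's common information are defined by requiring the sum rate to equal the joint RDF, while Wyner's common information of Gaussian vectors is a function of the canonical correlations [9], [10].

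Two lines of algebraic work are close to ours. A real symmetric matrix is determined by its principal minors up to signs of the coordinates [11], and by Theorem II.1 below this settles the case of scalar components. Symmetric determinantal representations of plane curves were studied by Dixon [12], Vinnikov [13], and Helton and Vinnikov [14]. Building on [13], Plaumann, Sturmfels and Vinzant [15, Theorem 4.2] showed that a smooth hyperbolic plane curve of genus $g$ has exactly $2^g$ classes of real definite representations. Our count for pairs adapts this theta-characteristic method to curves in $\mathbb P^1\times\mathbb P^1$. The plane models of our curves are singular when $p_1,p_2\ge2$, so we give a full proof. Hanselka [16] gives a related construction of symmetric matrices.

### B. Problem Formulation

*1) Recovering the source.* A *source* is a zero-mean Gaussian vector $X=(X_1,\dots,X_m)$, $X_i:\Omega\to\mathbb R^{p_i}$, $p_i\ge1$, with covariance $Q\succ0$. We identify the source with $Q$. For $\Delta\in(0,\infty)^m$, its joint RDF is
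$$R_Q(\Delta)=\inf\Big\{I(X;\widehat X):\ \mathbf E\|X_i-\widehat X_i\|^2\le\Delta_i,\ i=1,\dots,m\Big\}.$$

Two sources with the same dimensions $p_i$ are *twins* if $R_Q=R_{Q'}$. They are *equivalent* if $Q'=OQO^{\mathsf T}$ for some $O=\text{Block-diag}(O_1,\dots,O_m)$ with orthogonal $O_i$. Equivalent sources are twins. The first problem is to find the number $\nu(Q)$ of equivalence classes of twins of $Q$, including the class of $Q$.

*2) Recovering the dependence.* For $m=2$ we write
$$Q=\begin{pmatrix}A&C\\C^{\mathsf T}&B\end{pmatrix},\qquad p=p_1,\quad q=p_2,\quad n=\min(p,q).$$
The canonical correlations $\rho_1,\dots,\rho_n\in[0,1)$ are the singular values of $A^{-1/2}CB^{-1/2}$. The mutual information and Wyner's common information [10, Theorem 7] are
$$I(X_1;X_2)=-\frac12\sum_{k}\log(1-\rho_k^2),\qquad C_{\rm W}(Q)=\frac12\sum_k\log\frac{1+\rho_k}{1-\rho_k}.\tag{1}$$
The second problem is to find how much the $\rho_k$ and $C_{\rm W}$ can vary among twins.

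### C. Main Contributions

1. A necessary and sufficient condition for two sources to be twins (Theorem II.1).
2. The value of $\nu(Q)$ outside a proper algebraic set of covariances. It is $2^{(p_1-1)(p_2-1)}$ for $m=2$ and $1$ for $m\ge3$ (Theorems III.1 and III.2).
3. For $m=2$, a proof that only functions of the mutual information are determined by both the canonical correlations and the joint RDF. For $p_2$ large, we construct twins with approximately prescribed canonical correlations and obtain the optimal bounds on their common informations (Theorems IV.1–IV.3).

## II. A Complete Invariant of the Joint RDF

Logarithms are natural. The identity matrix is $I$ or $I_p$, and $\|\cdot\|_F$ is the Frobenius norm. For $\Lambda=\text{Block-diag}(\lambda_1I_{p_1},\dots,\lambda_mI_{p_m})$, define
$$\Pi_Q(\lambda)=\det(I+\Lambda Q),\qquad \chi_Q(x)=\det\big(\text{Block-diag}(x_1I_{p_1},\dots,x_mI_{p_m})-Q\big).$$
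Each polynomial determines the other, since $\chi_Q(x)=\Pi_Q(-1/x_1,\dots,-1/x_m)\prod_ix_i^{p_i}$. The polynomial $\chi_Q(t,\dots,t)$ is the characteristic polynomial of $Q$. Thus any real symmetric $Q'$ with $\chi_{Q'}=\chi_Q$ is also positive definite.

We use the characterization of [2], [3], which holds for every $m$:
$$R_Q(\Delta)=\min\Big\{\frac12\log\frac{\det Q}{\det\Sigma}:\ 0\prec\Sigma\preceq Q,\ \operatorname{tr}\Sigma_{ii}\le\Delta_i\Big\}.\tag{2}$$
The lower bound follows from the maximum entropy inequality, with $\Sigma$ the covariance of $X-\mathbf E\{X|\widehat X\}$. It is attained by $X=\widehat X+E$ with independent Gaussian summands.

**Theorem II.1 (Characterization of twins).** *For two sources with the same dimensions, the following are equivalent.*

*(a) $R_Q=R_{Q'}$.*

*(b) $\Pi_Q=\Pi_{Q'}$, or equivalently $\chi_Q=\chi_{Q'}$.*

*(c) The vector $(\|X_1\|^2,\dots,\|X_m\|^2)$ has the same law under $Q$ and $Q'$.*

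*Proof.* For $\lambda\in(0,\infty)^m$ let
$$F_Q(\lambda)=\inf_\Delta\{2R_Q(\Delta)+\lambda\cdot\Delta\}.$$
The function $2R_Q$ is finite, convex and nonincreasing, so at each $\Delta$ it has a subgradient $-\lambda^0$ with $\lambda^0\ge0$. For $\lambda>\lambda^0$ we have $F_Q(\lambda)\ge2R_Q(\Delta)+\lambda^0\cdot\Delta$. Hence
$$2R_Q(\Delta)=\sup_{\lambda>0}\{F_Q(\lambda)-\lambda\cdot\Delta\},$$
and $R_Q$ and $F_Q$ determine each other.

Let $\mu_k$ be the eigenvalues of $M=\Lambda^{1/2}Q\Lambda^{1/2}$. By (2),
$$F_Q(\lambda)=\min_{0\prec S\preceq M}\{\log\det M-\log\det S+\operatorname{tr}S\}.$$
This is classical reverse water-filling. In an eigenbasis of $M$ we have $S_{kk}\le\mu_k$ and $\det S\le\prod_kS_{kk}$, so $S=\operatorname{diag}(\min(\mu_k,1))$ is optimal. Therefore
$$F_Q(\lambda)=\sum_k\phi(\mu_k),\qquad \phi(\mu)=\begin{cases}\mu,&\mu\le1,\\1+\log\mu,&\mu\ge1.\end{cases}$$
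Since $\Pi_Q(t\lambda)=\prod_k(1+t\mu_k)$ determines the $\mu_k$, (b) implies (a).

Conversely,
$$t\frac{d}{dt}F_Q(t\lambda)=\sum_k\min(t\mu_k,1).$$
The slope of this function drops at $t=1/\mu$ by $\mu$ times the multiplicity of $\mu$. So $F_Q$ determines $\Pi_Q$ on the positive orthant, and (a) implies (b).

Finally, $\mathbf E\exp(-\frac12\sum_i\lambda_i\|X_i\|^2)=\Pi_Q(\lambda)^{-1/2}$. Uniqueness of Laplace transforms shows that (b) and (c) are equivalent. ∎

For $m=1$ this gives $\nu(Q)=1$. For $m=2$, let
$$\mathcal D_Q=\Big\{\Delta\in(0,\infty)^2:\ Q\succ\text{Block-diag}\big(\tfrac{\Delta_1}{p}I_p,\tfrac{\Delta_2}{q}I_q\big)\Big\}.$$
This is the region on which [3] shows that Gray's lower bound is attained.

**Corollary II.1.** *Let $m=2$.*

*(a) Twins have the same marginal RDFs, conditional RDFs and mutual information.*

*(b) If $\chi_Q$ is irreducible, every source $Q'$ of the same dimensions with $\mathcal D_{Q'}=\mathcal D_Q$ is a twin of $Q$.*

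*Proof.* (a) We have $\Pi_Q(s,0)=\det(I+sA)$, and the coefficient of $t^q$ in $\Pi_Q(s,t)$ is $\det B\,\det\big(I+s(A-CB^{-1}C^{\mathsf T})\big)$. Together with the symmetric formulas, these give $\det Q$ and the spectra of the marginal and conditional covariances.

(b) Each positive ray leaves $\mathcal D_Q$ at a point $\Delta$ such that $(\Delta_1/p,\Delta_2/q)$ is a zero of both $\chi_Q$ and $\chi_{Q'}$. By Bézout's theorem, $\chi_Q$ divides $\chi_{Q'}$. Both have leading term $x^py^q$, so they are equal. ∎

## III. Number of Gaussian Sources with a Given Joint RDF

We begin with a way of producing twins for $m=2$. It uses a Cholesky version of the Schur parametrization of contractions (see [17]).

Let $\mathcal K$ be the set of $p\times q$ matrices of operator norm less than one. For $K\in\mathcal K$, let $K_{[ij]}$ be its leading $i\times j$ submatrix, and set
$$d_{ij}(K)=\det\big(I_i-K_{[ij]}K_{[ij]}^{\mathsf T}\big),\qquad d_{i0}=d_{0j}=1.$$
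Let $k_1,\dots,k_q$ be the columns of $K$. Let $L_j$ be the lower Cholesky factor of $I-\sum_{l\le j}k_lk_l^{\mathsf T}$, with $L_0=I$, and put
$$w_j=(w_{1j},\dots,w_{pj})^{\mathsf T}=L_{j-1}^{-1}k_j.$$
We write $T(w)$ for the lower Cholesky factor of $I-ww^{\mathsf T}$. For $\tau>0$ define
$$Q_\tau(K)=Z_\tau^{1/2}\begin{pmatrix}I&K\\K^{\mathsf T}&I\end{pmatrix}Z_\tau^{1/2},\qquad Z_\tau=\operatorname{diag}(1,\tau,\dots,\tau^{p-1},1,\tau,\dots,\tau^{q-1}).$$
The canonical correlations of $Q_\tau(K)$ are the singular values of $K$.

**Lemma III.1 (Twins from sign changes).**

*(a) The map $K\mapsto(w_1,\dots,w_q)$ is a diffeomorphism of $\mathcal K$ onto the product of $q$ open unit balls, and*
$$L_j=L_{j-1}T(w_j),\qquad \frac{d_{ij}}{d_{i,j-1}}=1-\sum_{k\le i}w_{kj}^2.\tag{3}$$
*In particular, the array $d=(d_{ij})_{i,j\ge1}$ does not depend on the signs of the $w_{ij}$.*

*(b) Suppose $K,K'\in\mathcal K$ satisfy $d(K)=d(K')$ and all $w_{ij}(K)\ne0$. Then for small $\tau>0$ there are $K'_\tau\in\mathcal K$, tending to $K'$ as $\tau\to0$, such that $Q_\tau(K'_\tau)$ is a twin of $Q_\tau(K)$.*

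*(c) The set $\{\Pi_Q:Q\succ0\}$ has nonempty interior among real polynomials of bidegree at most $(p,q)$ with constant term one.*

*Proof.* (a) We have
$$I-\sum_{l\le j}k_lk_l^{\mathsf T}=L_{j-1}(I-w_jw_j^{\mathsf T})L_{j-1}^{\mathsf T},$$
which is positive definite exactly when $\|w_j\|<1$. This gives the first identity in (3), and the recursion $k_j=L_{j-1}w_j$ gives the smooth inverse. The number $d_{ij}$ is the $i$th leading principal minor of $L_jL_j^{\mathsf T}$. The second identity follows because $L_{j-1}$ is lower triangular.

(b) By (3), the arrays $d$ and $(w_{ij}^2)$ are smooth functions of each other. So all $w_{ij}(K')\neq0$, and $d$ is a local diffeomorphism at $K'$.

Expanding in principal minors, the coefficient of $s^it^j$ in $\Pi_{Q_\tau(K)}(s,t)$ is
$$\sum_{|\alpha|=i,\ |\beta|=j}\tau^{e(\alpha)+e(\beta)}\det\big(I-K_{\alpha\beta}K_{\alpha\beta}^{\mathsf T}\big),\qquad e(\alpha)=\sum_{a\in\alpha}(a-1),$$
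where $\alpha$ and $\beta$ are sets of rows and columns. Only the leading submatrix has the smallest exponent. The coefficient therefore equals $\tau^{\binom i2+\binom j2}d^\tau_{ij}(K)$, where $d^\tau$ is polynomial in $(\tau,K)$ and $d^0=d$. The coefficients with $ij=0$ do not depend on $K$.

The implicit function theorem solves $d^\tau(K'_\tau)=d^\tau(K)$ near $(\tau,K'_\tau)=(0,K')$. Theorem II.1 then gives the claim.

(c) Fix $K$ with all $w_{ij}\ne0$ and a small $\tau>0$. Vary both $K$ and the $p+q$ diagonal entries of $Z_\tau$. The nonconstant coefficients with $ij=0$ are the elementary symmetric functions of two lists, each with distinct entries, so their Jacobian in those entries is nonsingular. The other coefficients have nonsingular Jacobian in $K$, by the proof of (b). The full Jacobian is block triangular, and hence nonsingular. ∎

Let $\Gamma_Q\subset\mathbb P^1(\mathbb C)\times\mathbb P^1(\mathbb C)$ be the curve defined by the bihomogenization of $\chi_Q(x,y)$, which has bidegree $(p,q)$. We call $Q$ *regular* if this form has no singular zero. Regularity is a property of $R_Q$, and it implies that $\chi_Q$ is irreducible.

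**Theorem III.1 (Two components).** *Let $m=2$.*

*(a) Every source outside a proper algebraic set is regular.*

*(b) If $Q$ is regular, then $A$ and $B$ each have simple spectrum, and*
$$\nu(Q)=2^{(p_1-1)(p_2-1)}.$$

*Proof.* (a) By Bertini's theorem, the singular forms of bidegree $(p,q)$ constitute a proper algebraic set. By Lemma III.1(c), its preimage under $Q\mapsto\chi_Q$ is also proper. (b) See Appendix A. ∎

The ambiguity disappears when there are more components.

**Theorem III.2 (Three or more components).** *Let $m\ge3$ and let $p_1,\dots,p_m$ be arbitrary. Then $\nu(Q)=1$ for every source outside a proper algebraic set.*

*Proof.* See Appendix B. ∎

**Remark III.1.** Regularity cannot be dropped from Theorem III.1(b). A pair with independent components has $\nu(Q)=1$, by Corollary II.1(a). Section V gives a pair with $p=q=4$ and a continuum of inequivalent twins.

## IV. Canonical Correlations and Common Information of Twins

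Throughout this section $m=2$. First take $p=q=2$, $A=\operatorname{diag}(a_1,a_2)$ and $B=\operatorname{diag}(b_1,b_2)$. With $\xi_i=x-a_i$ and $\zeta_j=y-b_j$,
$$\chi_Q=\xi_1\xi_2\zeta_1\zeta_2-\sum_{i,j}c_{ij}^2\,\xi_{3-i}\zeta_{3-j}+(\det C)^2.\tag{4}$$
Hence replacing $C$ by $C'$ gives a twin whenever, for some real $\sigma$,
$$c_{ij}'^{\,2}=c_{ij}^2+(-1)^{i+j}\sigma,\qquad(\det C')^2=(\det C)^2+\sigma(a_1-a_2)(b_1-b_2).\tag{5}$$

**Theorem IV.1 (Only the mutual information is determined).** *Fix $p$ and $q$. A function of the unordered list of canonical correlations takes equal values on all pairs of twins if and only if it is a function of $I(X_1;X_2)$.*

*Proof.* Sufficiency is Corollary II.1(a). For necessity, let $\rho_1,\rho_2\in(0,1)$. Choose $a>0$ such that $c=(\rho_1a,\ \rho_2(a+1))^{\mathsf T}$ has norm one, and set
$$A=B=\operatorname{diag}(a,a+1),\qquad C=\operatorname{diag}(c_1,c_2),\qquad C'=cc^{\mathsf T}.$$
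Then (5) holds with $\sigma=-c_1^2c_2^2$. The first source has canonical correlations $(\rho_1,\rho_2)$. Its twin has canonical correlations $(\rho,0)$, where $1-\rho^2=(1-\rho_1^2)(1-\rho_2^2)$ because the mutual informations agree.

Adjoining the same independent coordinates to both sources multiplies both polynomials by the same factor. So any two entries of a list can be merged in this way without changing the value of the function. Repeated merging leaves at most one nonzero entry, which is determined by the mutual information. ∎

The twins in this proof have a different RDF for each list. The next theorem uses a single RDF for many lists. Let
$$\varrho(t)=\sqrt{1-e^{-2t}}$$
be the correlation of a scalar pair with mutual information $t$.

**Theorem IV.2 (One joint RDF, many canonical forms).** *Fix $0=J_0<J_1<\dots<J_p=J$ and $\varepsilon>0$. For every sufficiently large $q$ there is a source $Q$ with dimensions $(p,q)$ such that the following hold.*

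*(a) $Q$ has mutual information $J$ and exactly one nonzero canonical correlation.*

*(b) For every choice $0=i_0<i_1<\dots<i_r=p$, some twin of $Q$ has canonical correlations that are, in some order, within $\varepsilon$ of*
$$\varrho(J_{i_1}-J_{i_0}),\ \dots,\ \varrho(J_{i_r}-J_{i_{r-1}}),\ 0,\dots,0.$$

*Proof.* Put
$$f_i=\frac{1-e^{-2J_i}}{1-e^{-2J}},\qquad g_j=1-e^{-2Jj/q},\qquad K_{ij}=\sqrt{(f_i-f_{i-1})(g_j-g_{j-1})}.$$
Then $K$ has rank one, its singular value is $\varrho(J)$, and $d_{ij}(K)=1-f_ig_j$. By (3),
$$w_{ij}^2=\frac{(f_i-f_{i-1})(g_j-g_{j-1})}{(1-f_{i-1}g_{j-1})(1-f_ig_{j-1})}>0,\qquad\|w_j\|^2=1-e^{-2J/q}=:\eta.$$
We take $Q=Q_\tau(K)$, which satisfies (a).

For (b) it suffices to find, for each choice of indices, a matrix $K'\in\mathcal K$ with $d(K')=d(K)$ whose singular values approach the stated list as $q\to\infty$. Indeed, there are finitely many choices. We may therefore fix one large $q$ for all of them and then apply Lemma III.1(b) with one small $\tau$.

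*Step 1: the case $r=p$.* Let $S_1,\dots,S_q$ be independent diagonal matrices of independent uniform signs. Let $K'$ have parameters $S_jw_j$, so that $d(K')=d(K)$.

Write $T(w_j)=H_j+N_j$, with $H_j$ diagonal and $N_j$ strictly lower triangular. Since $T(S_jw_j)=S_jT(w_j)S_j$, the Cholesky factors of $K'$ satisfy
$$L_j'=L'_{j-1}(H_j+S_jN_jS_j).$$
The diagonal part of $L_q'$ is $H=H_1\cdots H_q$, and
$$H_{ii}^2=d_{iq}/d_{i-1,q}=e^{-2(J_i-J_{i-1})}.$$
Telescoping gives
$$L'_q-H=\sum_{j=1}^qL'_{j-1}\,S_jN_jS_j\,H_{j+1}\cdots H_q.$$
The summands are martingale differences, because $\mathbf E\{S_jN_jS_j\}=0$. The matrices $L'_{j-1}$ and $H_l$ are contractions. Hence
$$\mathbf E\|L_q'-H\|_F^2\le\sum_j\|N_j\|_F^2.$$

Fix $j$ and let $s_i=\sum_{k\le i}w_{kj}^2$. Then $(H_j)_{ii}^2=(1-s_i)/(1-s_{i-1})$ and $\|T(w_j)\|_F^2=p-\eta$. Subtracting,
$$\|N_j\|_F^2=\sum_i\frac{w_{ij}^2\,s_{i-1}}{1-s_{i-1}}\le\frac{\eta^2}{1-\eta}=4\sinh^2(J/q).$$
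Some choice of signs therefore gives $\|L'_q-H\|_F^2\le4q\sinh^2(J/q)$, which tends to zero. For this choice,
$$K'K'^{\mathsf T}=I-L_q'L_q'^{\mathsf T}\longrightarrow I-H^2=\operatorname{diag}\big(\varrho(J_i-J_{i-1})^2\big).$$

*Step 2: general $r$.* Apply Step 1 to $J_{i_0}<\dots<J_{i_r}$. This gives an $r\times q$ matrix $\widetilde K$ with $d_{kj}(\widetilde K)=1-f_{i_k}g_j$ and the required limiting singular values. Define $Y\in\mathbb R^{p\times r}$ by
$$Y_{ik}=\sqrt{\frac{f_i-f_{i-1}}{f_{i_k}-f_{i_{k-1}}}}\quad\text{for }i_{k-1}<i\le i_k,$$
with all other entries zero. Its columns are orthonormal, so $K'=Y\widetilde K$ has the same nonzero singular values as $\widetilde K$.

For $i_{k-1}<i\le i_k$,
$$d_{ij}(K')=\det\Big(I_r-\operatorname{diag}(1,\dots,1,\theta,0,\dots,0)\,\widetilde K_{[rj]}\widetilde K_{[rj]}^{\mathsf T}\Big),\qquad\theta=\frac{f_i-f_{i_{k-1}}}{f_{i_k}-f_{i_{k-1}}},$$
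where $\theta$ is in position $k$. The determinant is affine in $\theta$. It equals $1-f_{i_{k-1}}g_j$ at $\theta=0$ and $1-f_{i_k}g_j$ at $\theta=1$. Thus $d_{ij}(K')=1-f_ig_j$, as required. ∎

**Remark IV.1.** Given finitely many lists of canonical correlations with mutual information $J>0$, let the $J_i$ be all their distinct partial sums $-\frac12\sum_{l\le k}\log(1-\rho_l^2)$. Theorem IV.2 then approximates all the lists, padded with zeros, by sources whose joint RDFs are exactly equal.

Let $\kappa(t)=\operatorname{arccosh}(e^t)=t+\log(1+\varrho(t))$. This is the common information of a scalar pair with mutual information $t$.

**Theorem IV.3 (Optimal bounds on the common information of twins).** *Fix $n\ge1$.*

*(a) Every source with $\min(p,q)=n$ and mutual information $J>0$ satisfies*
$$\kappa(J)\le C_{\rm W}\le n\kappa(J/n).\tag{6}$$
*For every $J>0$ and $\varepsilon>0$, there are twins with $p=n$ and $q$ large such that*
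$$C_{\rm W}(Q)=\kappa(J),\qquad C_{\rm W}(Q')>n\kappa(J/n)-\varepsilon.$$

*(b) Over all twins with $\min(p,q)=n$ and dependent components,*
$$\sup\frac{C_{\rm W}(Q')}{C_{\rm W}(Q)}=\sqrt n,\qquad\sup\big(C_{\rm W}(Q')-C_{\rm W}(Q)\big)=(n-1)\log2.$$

*Proof.* (a) By (1), $C_{\rm W}=\sum_k\kappa(t_k)$ with $t_k\ge0$ and $\sum_kt_k=J$. The function $\kappa$ vanishes at zero and is concave, because $\kappa'=1/\varrho$; this concavity is also used in [10]. This proves (6). For the second statement, apply Theorem IV.2 with $p=r=n$ and $J_i=iJ/n$.

(b) Twins have the same $J$. By (a), the two suprema are those of $n\kappa(J/n)/\kappa(J)$ and $n\kappa(J/n)-\kappa(J)$ over $J>0$.

Since $(\tanh u)/u$ decreases, so does $(\log\cosh u)/u^2$. Hence $\kappa(t)/\sqrt t$ increases, and it tends to $\sqrt2$ as $t\to0$. The ratio is thus at most $\sqrt n$, with limit $\sqrt n$ as $J\to0$.

The difference equals
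$$n\log\big(1+\varrho(J/n)\big)-\log\big(1+\varrho(J)\big).$$
It is at most $(n-1)\log2$ because $\varrho(J/n)\le\varrho(J)<1$, and it tends to this value as $J\to\infty$. ∎

**Remark IV.2.** The bounds (6) use only the mutual information and $n$. By part (a), knowing the whole joint RDF does not improve them in the worst case, at any value of $J$.

## V. Evaluation of Twins in Low Dimensions

*Case 1.* Take $A=B=\operatorname{diag}(25,50)$ and
$$C=\begin{pmatrix}20&0\\0&15\end{pmatrix},\qquad C'=\begin{pmatrix}16&12\\12&9\end{pmatrix}.$$
Equations (5) hold with $\sigma=-144$, so these two nonregular sources have the same joint RDF at all distortions. The first consists of two independent scalar pairs with correlations $0.8$ and $0.3$. The second has canonical correlations $0.82$ and $0$. Their common informations are approximately $1.408$ and $1.157$ nats.

*Case 2.* For the numerical source of [3, Section IV], diagonalizing the marginals gives $a\approx(3.938,2.620)$ and $b\approx(4.739,0.898)$. Solving (5) numerically gives $\sigma\approx-4\cdot10^{-4}$ and
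$$C\approx\begin{pmatrix}1.182&-0.048\\-0.113&0.897\end{pmatrix},\qquad C'\approx\begin{pmatrix}1.181&-0.052\\-0.115&0.897\end{pmatrix}.$$
Here the second source happens to lie close to the first.

*Case 3.* Formula (4) also holds for complex Hermitian $Q$, with squares replaced by squared moduli. Let $A=B=\operatorname{diag}(2,3)$ and $\sigma\in[0,\frac14]$, and prescribe
$$|c_{ij}|^2=\tfrac14+(-1)^{i+j}\sigma.$$
As the phases vary, $|\det C|$ covers $[2\sigma,\frac12]$, so we can arrange $|\det C|^2=\sigma$. Then $Q\succ0$ because $\|C\|_F=1$, and (4) does not depend on $\sigma$.

Regard $\mathbb C^2$ as $\mathbb R^4$. This gives real sources with $p=q=4$ whose polynomial is the square of (4), so all of them are twins. Their cross-covariances have determinant $\sigma$, so they are pairwise inequivalent.

## VI. Conclusion

Up to orthogonal changes of coordinates in each component, the joint RDF identifies a generic nonsingular Gaussian source unless the source has exactly two components, both of dimension at least two. In that case exactly $2^{(p_1-1)(p_2-1)}$ sources share the RDF. Twin pairs agree on the marginal RDFs, the conditional RDFs and the mutual information. When one dimension is unrestricted, their common informations can approach both ends of the range that the mutual information allows. We have not determined $\nu(Q)$ for all nonregular pairs, nor the best constants in Theorem IV.3 when both dimensions are fixed.

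## VII. Appendices

### A. Proof of Theorem III.1(b)

Write $\chi=\chi_Q$ and $\Gamma=\Gamma_Q$. A smooth curve of bidegree $(p,q)$ with $p,q\geq1$ is a connected compact Riemann surface of genus $g=(p-1)(q-1)$. Let $\mathbb F$ be its field of rational functions with real coefficients. Let $D_y$ and $D_x$ be the polar divisors of $y$ and $x$, which have degrees $p$ and $q$.

We match the classes of twins with certain classes of differentials on $\Gamma$, and then count the latter.

*Step 1: real points.* At a finite point $(x,y)\in\Gamma$, the matrix
$$M=\text{Block-diag}(xI_p,yI_q)-Q$$
has a nonzero kernel vector $(u,v)$, and
$$\operatorname{Im}x\,\|u\|^2+\operatorname{Im}y\,\|v\|^2=0.$$
If $u=0$, then $(0,v)$ is a kernel vector for every value of $x$, so $\Gamma$ contains a line. This contradicts irreducibility. Likewise $v\ne0$. Hence $\operatorname{Im}x$ and $\operatorname{Im}y$ are both zero or have opposite signs.

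At $y=\infty$ the coordinate $x$ is an eigenvalue of $A$, and at $x=\infty$ the coordinate $y$ is an eigenvalue of $B$. So each of $x$ and $y$ takes values in $\mathbb R\cup\{\infty\}$ only on the real locus $\Gamma(\mathbb R)$.

It follows that $x$ and $y$ are unramified on $\Gamma(\mathbb R)$, since near a real ramification point some nonreal points would have real images. We obtain three consequences.

- At finite real points, $dx/dy<0$.
- The divisors $D_x$ and $D_y$ are disjoint and consist of distinct real points. In particular, $A$ and $B$ each have simple spectrum.
- The set $\Gamma^+=\{\operatorname{Im}y>0\}\cup\Gamma(\mathbb R)$ is a compact surface with boundary $\Gamma(\mathbb R)$. It is homeomorphic to the quotient of $\Gamma$ by conjugation, so it is connected and has Euler characteristic $1-g$.

Call a nonzero differential $\omega\in\mathbb F\,dy$ *admissible* if it has even order at every point and $\omega/dy\ge0$ on $\Gamma(\mathbb R)$ away from poles. Two admissible differentials are in the same *class* if their ratio is a square in $\mathbb F$.

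*Step 2: from a differential to a source.* Let $\omega$ be admissible, with divisor $2E$, so that $\deg E=g-1$. Put
$$\mathcal L(D)=\{h\in\mathbb F:\operatorname{div}h\ge-D\}\cup\{0\}.$$
Suppose $0\ne h\in\mathcal L(E)$. Then $h^2\omega$ is holomorphic, and its integral over $\partial\Gamma^+$ is zero by Stokes' theorem. But this boundary is oriented by increasing $y$, so the integral is positive. Hence $\mathcal L(E)=0$.

The Riemann–Roch theorem now gives $\dim_{\mathbb R}\mathcal L(E+D)=\deg D$ for every effective real divisor $D$. Define
$$\mathcal U=\mathcal L(E+D_y),\qquad\mathcal V=\mathcal L(E+D_x),\qquad\mathcal W=\mathcal L(E+D_x+D_y).$$
These have dimensions $p$, $q$ and $p+q$. Since $\mathcal U\cap\mathcal V=\mathcal L(E)=0$, we have $\mathcal W=\mathcal U\oplus\mathcal V$.

On $\mathcal W$ define two symmetric bilinear forms,
$$\langle h,k\rangle_y=\sum_{P\in D_y}\frac{hk\omega}{dy}(P),\qquad\langle h,k\rangle_x=-\sum_{P\in D_x}\frac{hk\omega}{dx}(P).$$
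The terms are finite because $dy$ and $dx$ have double poles at the respective points. The first form vanishes if either argument is in $\mathcal V$. It is positive definite on $\mathcal U$: each term of $\langle h,h\rangle_y$ is nonnegative, and if all vanish then $h\in\mathcal L(E)$. Since $dx/dy<0$, the second form has the same properties with $\mathcal U$ and $\mathcal V$ exchanged.

Choose orthonormal bases $u=(u_1,\dots,u_p)^{\mathsf T}$ of $\mathcal U$ and $v=(v_1,\dots,v_q)^{\mathsf T}$ of $\mathcal V$. Since $x\mathcal U$ and $y\mathcal V$ lie in $\mathcal W$, there are unique real matrices with
$$xu=A'u+C'v,\qquad yv=C''u+B'v.\tag{7}$$
The entries $A'_{ik}=\langle xu_i,u_k\rangle_y$ are symmetric in $i$ and $k$, and similarly $B'$ is symmetric.

The differential $u_iv_j\omega$ has at most simple poles, all on $D_x+D_y$. At a simple pole of $x$, the residue of $dx/x$ is $-1$, and likewise for $y$. Therefore
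$$C'_{ij}=\langle xu_i,v_j\rangle_x=\sum_{P\in D_x}\operatorname{Res}_P(u_iv_j\omega),$$
$$C''_{ji}=\langle yv_j,u_i\rangle_y=-\sum_{P\in D_y}\operatorname{Res}_P(u_iv_j\omega).$$
The residue theorem gives $C''=C'^{\mathsf T}$.

Thus (7) defines a real symmetric matrix $Q_\omega$. Its polynomial vanishes on $\Gamma$ and has leading term $x^py^q$, so it equals $\chi$. Hence $Q_\omega$ is a twin of $Q$.

Other orthonormal bases give equivalent sources. Replacing $\omega$ by $h^2\omega$ divides the bases by $h$ and preserves (7). So the class of $Q_\omega$ depends only on the class of $\omega$.

*Step 3: every twin arises in this way.* All twins have the same curve, so it suffices to treat $Q$.

The derivatives $\chi_x$ and $\chi_y$ are the traces of the two diagonal blocks of $\operatorname{adj}M$. By smoothness, $\operatorname{adj}M$ is nonzero at every finite point of $\Gamma$, and so has rank one there. Over $\mathbb F$ we can therefore write $\operatorname{adj}M=c\,zz^{\mathsf T}$, where $z=(u,v)$ spans the kernel of $M$. Then $\chi_x=c\,u^{\mathsf T}u$ and $\chi_y=c\,v^{\mathsf T}v$. Using $\chi_xdx+\chi_ydy=0$, define
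$$\omega_Q=\frac{dy}{u^{\mathsf T}u}=-\frac{dx}{v^{\mathsf T}v}.$$
Rescaling $z$ multiplies $\omega_Q$ by a square. Passing to an equivalent source, with kernel vector $Oz$, leaves it unchanged. Also $\omega_Q/dy\ge0$ on the real locus.

At finite points we use
$$zz^{\mathsf T}\omega_Q=\operatorname{adj}M\,\frac{dy}{\chi_x}.$$
The differential $dy/\chi_x=-dx/\chi_y$ has no finite zeros or poles. A nonzero symmetric matrix of rank one has a nonzero diagonal entry. So at each finite point, all $z_k^2\omega_Q$ are holomorphic and at least one is nonzero. In particular, $\omega_Q$ has even order there.

At $P\in D_y$, rescale $z$ by an element of $\mathbb F$ so that it is finite and nonzero at $P$. This does not change $zz^{\mathsf T}\omega_Q$. The equation $yv=C^{\mathsf T}u+Bv$ gives $v(P)=0$. Hence $u(P)$ is a nonzero real eigenvector of $A$ with eigenvalue $x(P)$. It follows that $\omega_Q$ has even order at $P$, each $u_i^2\omega_Q$ has at most a double pole, and each $v_j^2\omega_Q$ is holomorphic. The symmetric statements hold on $D_x$.

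So $\omega_Q$ is admissible, $u_i\in\mathcal U$ and $v_j\in\mathcal V$. Moreover,
$$\big(\langle u_i,u_k\rangle_y\big)_{i,k}=\sum_{P\in D_y}\frac{uu^{\mathsf T}}{u^{\mathsf T}u}(P)=I_p,$$
because the summands are the spectral projections of $A$. Likewise $v$ is orthonormal. With these bases, (7) is the equation $Mz=0$, so $Q_{\omega_Q}=Q$.

*Step 4: the source determines the class.* Let $\omega$, $u$ and $v$ be as in Step 2. Take a real $t$ whose fiber $y^{-1}(t)=\{P_1,\dots,P_p\}$ avoids the support of $E$. These points are real and distinct. The residue theorem for $u_iu_k\omega/(y-t)$ gives
$$\sum_{l=1}^pu_i(P_l)u_k(P_l)\frac{\omega}{dy}(P_l)=\langle u_i,u_k\rangle_y=\delta_{ik}.$$
The real square matrix with entries $u_i(P_l)\sqrt{(\omega/dy)(P_l)}$ thus has orthonormal rows, and hence orthonormal columns. So $(u^{\mathsf T}u)\,\omega/dy=1$ at each $P_l$. As $t$ varies, this identity holds on all of $\Gamma$.

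Therefore $\omega_{Q_\omega}=\omega$. Together with Step 3, this shows that classes of twins are in bijection with classes of admissible differentials.

*Step 5: counting the classes.* Division by $\omega_Q$ identifies the classes with the group
$$\mathcal G=\{f\in\mathbb F^\times:\ \operatorname{div}f\text{ is even},\ f\ge0\text{ on }\Gamma(\mathbb R)\}\big/(\mathbb F^\times)^2.$$
The monodromy of $\sqrt f$ defines a homomorphism $\mathcal G\to H^1(\Gamma^+,\mathbb Z/2)$.

This map is injective. If the monodromy is trivial, then $\sqrt f$ has a meromorphic branch on $\Gamma^+$ that is real on the boundary. By Schwarz reflection, this branch extends to an element of $\mathbb F$.

It is also surjective. A nonzero cohomology class gives a connected double cover of $\Gamma^+$. Doubling this cover along its boundary gives an unramified double cover $\widetilde\Gamma\to\Gamma$. Its deck involution $\iota$ commutes with an antiholomorphic involution $\gamma$ that fixes every point above $\Gamma(\mathbb R)$.

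Choose a nonzero meromorphic function $h$ on $\widetilde\Gamma$ with $h\circ\iota=-h$, and put $h^*=\overline{h\circ\gamma}$. Replacing $h$ by a nonzero one of $h+h^*$ and $\sqrt{-1}\,(h-h^*)$, we may assume $h=h^*$. Then $f=h^2$ lies in $\mathbb F$, has even divisor, is nonnegative on $\Gamma(\mathbb R)$, and has the given monodromy.

Finally, $\Gamma^+$ is connected, has nonempty boundary and has Euler characteristic $1-g$. It is therefore homotopy equivalent to a wedge of $g$ circles, and $\nu(Q)=|\mathcal G|=2^g$. ∎

### B. Proof of Theorem III.2

We use three standard facts [18]. Sets defined by first-order formulas over $\mathbb R$ are semialgebraic. A semialgebraic set with empty interior lies in a proper algebraic set. A finite-to-one semialgebraic map preserves dimension.

By Theorem II.1, the set $\mathcal B=\{Q:\nu(Q)>1\}$ is semialgebraic. Suppose that it has nonempty interior.

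*Step 1: a twin can be chosen one block at a time.* By Theorem III.1(a), the interior of $\mathcal B$ contains a source all of whose pairs $(X_i,X_j)$ are regular. After an equivalence, its diagonal blocks are diagonal matrices $A_i$, each with distinct entries. Fix the $A_i$. Let the off-diagonal blocks $C_{ij}$, $i<j$, range over small open balls on which the source stays in $\mathcal B$ and its pairs stay regular.

Every twin of such a source is equivalent to one with the same diagonal blocks $A_i$. Setting the other variables in $\Pi_Q$ to zero shows that corresponding pairs are twins. The only orthogonal matrices commuting with $A_i$ are diagonal sign matrices. By Theorem III.1(b), the block $C'_{ij}$ of the twin therefore belongs to a finite list of bounded length, which depends only on $C_{ij}$.

Ordering each list lexicographically gives finitely many semialgebraic selections. Each source in the product of balls obtains an inequivalent twin from some combination of selections. So one combination does this on a set with nonempty interior. After shrinking the balls, we have semialgebraic maps $\varphi_{ij}$ such that the blocks $\varphi_{ij}(C_{ij})$ always define an inequivalent twin.

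Being twins is a symmetric relation, so each $\varphi_{ij}$ is finite-to-one. Its image thus has full dimension and spans $\mathbb R^{p_i\times p_j}$. Define $C_{ji}$ and $\varphi_{ji}$ by transposition.

*Step 2: the maps are linear.* The polynomial $\Pi_Q$ determines $\operatorname{tr}\big((\Lambda Q)^3\big)$. For distinct $i,j,k$, the coefficient of $\lambda_i\lambda_j\lambda_k$ in the latter is $6\operatorname{tr}(C_{ij}C_{jk}C_{ki})$. Hence
$$\operatorname{tr}\big(\varphi_{ij}(C_{ij})\,\varphi_{jk}(C_{jk})\,\varphi_{ki}(C_{ki})\big)=\operatorname{tr}(C_{ij}C_{jk}C_{ki}).\tag{8}$$
The products $\varphi_{jk}(C_{jk})\varphi_{ki}(C_{ki})$ span $\mathbb R^{p_j\times p_i}$. Choose finitely many that form a basis. Then (8) expresses the coordinates of $\varphi_{ij}(C_{ij})$ in the dual basis as linear functions of $C_{ij}$. So each $\varphi_{ij}$ is the restriction of a linear map, and (8) holds for all matrices.

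*Step 3: the maps are sign changes.* The polynomial of the pair $(i,j)$ is
$$\det(xI-A_i)\det(yI-A_j)\Big(1-\sum_{\alpha,\beta}\frac{c_{\alpha\beta}^2}{(x-a_\alpha)(y-a_\beta)}+\text{terms of degree at least 4 in }C_{ij}\Big).$$
Here $\alpha$ and $\beta$ index the coordinates of $X_i$ and $X_j$, and $a_\alpha$, $a_\beta$ are their variances. Invariance of this expression under the linear map $\varphi_{ij}$ is a polynomial identity, so it holds for all $C_{ij}$.

The displayed partial fractions are linearly independent. Comparing quadratic terms gives $\varphi_{ij}(C_{ij})_{\alpha\beta}^2=c_{\alpha\beta}^2$. Thus
$$\varphi_{ij}(C_{ij})_{\alpha\beta}=\epsilon_{\alpha\beta}\,c_{\alpha\beta}$$
with constant signs $\epsilon_{\alpha\beta}=\epsilon_{\beta\alpha}$. By (8),
$$\epsilon_{\alpha\beta}\epsilon_{\beta\gamma}\epsilon_{\gamma\alpha}=1\tag{9}$$
whenever $\alpha,\beta,\gamma$ belong to three distinct components.

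*Step 4: the signs come from an equivalence.* Fix a coordinate $\alpha_0$ of $X_1$. By changing signs of the twin's coordinates outside $X_1$, arrange that $\epsilon_{\alpha_0\beta}=1$ for all such $\beta$. These changes preserve (9). Then (9) gives $\epsilon_{\beta\gamma}=1$ whenever $\beta$ and $\gamma$ lie in distinct components other than $X_1$.

For any other coordinate $\alpha$ of $X_1$, (9) now gives $\epsilon_{\alpha\beta}=\epsilon_{\alpha\gamma}$ for all such $\beta$ and $\gamma$. Since $m\ge3$, the sign $\epsilon_{\alpha\beta}$ does not depend on $\beta$. It can be removed by changing the sign of coordinate $\alpha$.

The selected twin is therefore equivalent to the original source, a contradiction. Hence $\mathcal B$ has empty interior and lies in a proper algebraic set. ∎
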